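# A 0.536 Barrier for Truthful Non-Adaptive Community Sensing, Tight for Strongly Obfuscated Coverage in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensing system that respects privacy has to recruit users without knowing where they are or what participation costs them. It may recruit them one at a time and learn their locations as it goes, or it may recruit them all at once. How much of the utility of the optimal adaptive policy can a truthful mechanism keep if it recruits all at once?

We study this question in the model of Singla and Krause (2013). Truthfulness and non-adaptivity can each cost a factor of $1-1/e\approx0.632$, and we show that together they cost strictly more. No truthful, individually rational, budget feasible, non-adaptive mechanism can guarantee more than
$$\alpha=1-\exp(-e^{-z})\approx0.536,\qquad\text{where }\int_z^\infty \frac{e^{-t}}{t}\,dt=1 .$$
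This constant is exact for coverage utilities in large markets under strong obfuscation, meaning that no user is likely to cover any given target. For all monotone submodular utilities and all independent privacy profiles, we attain $1-e^{-(1-1/e)}>0.468$ in large markets. Our mechanisms are truthful in expectation and never exceed the budget. We do not claim that they run in polynomial time.

## 1 Introduction

Community sensing collects measurements from privately owned devices. In the protocol of Singla and Krause (2013), a user announces a price and an obfuscated description of her location. She discloses her true location only after the system has promised to pay her. Their mechanism SeqTGreedy uses each disclosure to choose the next participant. Its stated guarantee is about $0.21$ times the utility of SeqOpt, the optimal adaptive policy with known costs, when individual contributions are small.

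**Recruiting in one round** is often the only practical option, for example when all measurements must be taken at the same time. It also ensures that no user's private location affects who else is recruited. Singla and Krause use a mechanism of this kind, ConstTGreedy, as their main baseline. In their experiments it trails SeqTGreedy by about 5% in utility. We ask how far this baseline can be improved in the worst case.

**Two losses** separate it from SeqOpt. It must pay users more than their costs, and it may recruit several users who turn out to be in the same place. Each loss is well understood alone. One might expect them to multiply, giving $(1-1/e)^2\approx0.400$. One might also hope to pay only once, giving $0.632$. Neither is the answer.

### 1.1 Overview of our approach

An adaptive policy approaches the cheap users first, so it rarely pays the expensive ones. A non-adaptive mechanism has to commit to expensive users in advance, and truthfulness then raises what it owes to the cheap ones. Our hard instance balances these effects. Read in reverse, the same instance prescribes a distribution of prices, and we turn that distribution into a mechanism that needs no prior on costs.

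Our main contributions are:

- A proof that no truthful non-adaptive mechanism beats $\alpha\approx0.536$, even in large markets and with the budget enforced only in expectation (Theorem 1).
- A matching mechanism for coverage utilities in large markets under strong obfuscation (Theorem 3).
- A mechanism with large-market ratio above $0.468$ for all monotone submodular utilities, under any level of obfuscation (Theorem 4).

### 1.2 Related Work

Singer (2010) introduced budget feasible mechanisms, and Chen, Gravin, and Lu (2011) improved his guarantees. Anari, Goel, and Nikzad (2014) show that $1-1/e$ is the optimal large-market ratio for additive utilities. For submodular utilities they obtain $1/2$ without a limit on running time. Jalaly and Tardos (2018) obtain $1/2.58$ in polynomial time. Rubinstein and Zhao (2023) refine the additive case, and Balkanski and Hartline (2016) study posted prices when costs have a known prior. Recent work obtains a factor better than 4 without the large-market assumption (arXiv:2612.47310). None of these benchmarks adapts to revealed outcomes.

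Asadpour and Nazerzadeh (2016) show that the adaptivity gap of stochastic submodular maximization under a matroid constraint is exactly $e/(e-1)$, with no incentives involved. Our hard instance has the coverage structure of their tight example. Its costs come from the family used by Anari, Goel, and Nikzad, with a different parameter.

Several of our tools are borrowed.

- Allocation curves, and rounding under a payment constraint, come from Anari, Goel, and Nikzad. We use the pipage argument of Călinescu et al. (2011) for the rounding.
- The concave surrogate for coverage is that of Dughmi, Roughgarden, and Yan (2011).
- The potential behind Theorem 4 adapts that of Filmus and Ward (2014).
- Random thresholds that make a statistic independent of any one bid are due to Goldberg and Hartline (2003).

To our knowledge, the constant $\alpha$, the lower bound, and the matching inequality (Lemma 5) are new.

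## 2 Problem Statement

**Sensing phenomena.** There is a finite set $\mathcal V$ of locations and a monotone submodular utility $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We call $f$ a *coverage utility* if each location covers a set of targets, target $j$ has weight $d_j\ge0$, and $f(A)$ is the total weight covered by $A$. The case study of Singla and Krause is of this form.

**Privacy profiles.** Each user $w$ in a finite set $\mathcal W$ senses a random set $Y_w\subseteq\mathcal V$. These sets are independent, their distributions are public, and always $f(Y_w)\le f_{\max}$. The system sees $Y_w$ only after recruiting $w$. Let $G(S)=\mathbb E f(\bigcup_{w\in S}Y_w)$, which is monotone and submodular. For $q\in[0,1]^{\mathcal W}$, let $F(q)$ be the mean of $G(S)$ when each $w$ joins $S$ independently with probability $q_w$.

For a coverage utility, let $p_{wj}$ be the probability that $Y_w$ covers target $j$. The instance is *$\delta$-obfuscated* if every $p_{wj}\le\delta$. For example, this holds when locations are their own targets and each user hides her single location among $1/\delta$ equally likely candidates. *Strong obfuscation* means $\delta\to0$.

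**Incentive structure.** User $w$ has a private cost $c_w>0$ and submits a bid $b_w>0$. A *non-adaptive* mechanism chooses its participants from the bids and its own coins, before seeing any $Y_w$. It is *truthful* if bidding $c_w$ maximizes expected profit whatever the others bid. It is *individually rational* if participants are paid at least their bids. It is *budget feasible* if payments total at most $B$.

We use the following result of Myerson (1981). A user's recruitment probability $a(\cdot)$, as a function of her bid, can be implemented truthfully exactly when it is nonincreasing. Her expected profit then decreases in her cost at rate $a(\cdot)$.

**Benchmark.** For an adaptive policy $\pi$, let $\mathrm{val}(\pi)$ be its expected utility and $x_w$ the probability that it recruits $w$. The event that $w$ is recruited is independent of $Y_w$. Let $\mathrm{OPT}(c)$ be the best value of a policy whose cost is at most $B$ in every run. This is the utility of SeqOpt. Put $\gamma=f_{\max}/\mathrm{OPT}(c)$. A *large market* is one with $\gamma\to0$.

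Changing one cost changes OPT by at most $f_{\max}$. Indeed, a policy can do without $w$ by simulating her profile, and it loses at most $f_{\max}$ by doing so.

**Constants.** Let $E_1(t)=\int_t^\infty e^{-s}\,ds/s$, and define $z$ by $E_1(z)=1$. To six places,
$$z=0.264737,\qquad \kappa:=e^{-z}=0.767408,\qquad \alpha=1-e^{-\kappa}=0.535785 .$$
All values of $E_1$ below follow from the series $E_1(t)=-0.5772157\ldots-\ln t+\sum_{i\ge1}(-1)^{i+1}t^i/(i\cdot i!)$. We also put $\nu=1-1/e$ and $\beta=1-e^{-\nu}=0.4685\ldots$

## 3 Existing Mechanisms

A truthful mechanism for submodular utilities can be applied to $G$, which is how ConstTGreedy is obtained. The adaptivity gap argument carries over to a budget in a large market. Composing it with the $1/2$-mechanism of Anari, Goel, and Nikzad gives $(1-1/e)/2\approx0.316$. Multiplying worst-case factors in this way can never give more than $0.400$. On the negative side, the best bound we know of is $1-1/e$, which follows from either loss alone.

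| Truthful, non-adaptive | Achievable | Cannot be exceeded |
|---|---|---|
| Earlier results | $0.316$ | $1-1/e\approx0.632$ |
| This paper, monotone submodular | $\beta>0.468$ | $\alpha\approx0.536$ |
| This paper, strongly obfuscated coverage | $\alpha$ | $\alpha$ |

*Table 1: Large-market ratios against SeqOpt, with no limit on running time.*

## 4 Our main result: a lower bound

Fix integers $k\ge4$ and $L$. There are $L$ locations of weight 1 and $k-1$ dummy locations of weight 0. Each location covers only itself. Each valuable location has its own group of $k^2$ users, and each user in the group is uniformly distributed over that location and the dummies. The instance is $(1/k)$-obfuscated and has $f_{\max}=1$.

Each user independently draws a *rank* $t_w$ uniformly from $[0,k]$. Her cost and the budget are
$$c_w=\frac1k\left(\frac1k+\Big(1-\frac z{t_w}\Big)^{+}\right),\qquad B=L\left(e^{1/k}\Big(\kappa-z+\frac1k\Big)+\frac1k\right).\tag{1}$$

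**Theorem 1.** *For all $\varepsilon,\gamma_0,\delta>0$ there is a $\delta$-obfuscated coverage instance, with costs restricted to a compact interval of positive numbers, such that:*

1. *Every cost vector has $\gamma\le\gamma_0$.*
2. *Every truthful non-adaptive mechanism that is individually rational and budget feasible, even just in expectation, has expected utility below $(\alpha+\varepsilon)\mathrm{OPT}(c)$ at some cost vector $c$.*

The adaptive policy works through each group in order of rank and stops at the first success. It reaches rank $t$ with probability about $e^{-t}$, so it covers almost every location at an average cost of about $\kappa-z$. A truthful mechanism that places $m$ users at a location in expectation must pay at least $m-z$. With the same budget it can therefore afford only $m\approx\kappa$, and it covers a $1-e^{-\kappa}$ fraction of the locations. Appendix A gives the proof.

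## 5 Our mechanisms

Both mechanisms follow one template, which we call OneRound. Fix an accuracy $\varepsilon\in(0,1/10]$.

### 5.1 Allocation policy of OneRound

A *price curve* is a continuous, strictly decreasing function $h:[0,1]\to[0,1]$ with $h(1)=0$ and $\int_0^1ds/h(s)=\infty$. Put
$$H(t)=\int_0^t h(s)\,ds,\qquad \psi(t)=\int_0^t\frac{ds}{h(s)} .$$

A *potential* is a continuously differentiable function $\Psi$ on $[0,1]^{\mathcal W}$ such that, for every $w$ and $q_{-w}$, the function $t\mapsto e^{\varepsilon t}\,\partial_w\Psi(t,q_{-w})$ is nonnegative and nondecreasing. Given bids $b$, let
$$q(b)\in\arg\max_q\ \Psi(q)-\sum_w b_w\psi(q_w),\tag{2}$$
with ties broken lexicographically. Every $q_w$ is below 1. The first-order conditions are
$$\partial_w\Psi(q)\,h(q_w)\le b_w,\quad\text{with equality if }q_w>0.\tag{3}$$

The potential has to be scaled to the market. A *selection rule* chooses it from the bids and a random number. Once the random number is fixed, call $w$ *stable* if the chosen potential is the same for every bid she could make.

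### 5.2 Payment characterization of OneRound

With the potential held fixed, the expected payment to $w$ is
$$P_w=b_wq_w(b)+\int_{b_w}^\infty q_w(t,b_{-w})\,dt .$$
The full mechanism is as follows.

> **OneRound**
> 1. Draw the random number and select the potential $\Psi$.
> 2. Compute $q=q(b)$ and the payments $P_w$.
> 3. Reset $q_w=P_w=0$ for every user who is not stable.
> 4. Round $q$ to a set $S$ by Lemma 4. Recruit $S$ and pay $P_w/q_w$ to each $w\in S$.

### 5.3 Analysis of OneRound

For a differentiable function $\Psi$ and a vector $x\in[0,1]^{\mathcal W}$, define
$$D_x\Psi(q)=\sum_w\partial_w\Psi(q)\,\big(H(q_w)-x_wh(q_w)\big).$$
This compares the mechanism's payments with the cost of a policy whose recruitment probabilities are $x$.

**Theorem 2.** *OneRound is truthful, and it is individually rational in every run. Let $\Psi$ and $q$ be as in steps 1 and 2. For every $x\in[0,1]^{\mathcal W}$ we have $b\cdot x+D_x\Psi(q)\ge0$, and the total payment is always at most*
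$$e^{\varepsilon}\Big(b\cdot x+D_x\Psi(q)+\max_w\partial_w\Psi(q)\Big).$$
*If all users are stable, the expected utility over step 4 is at least $F(q)$.*

The key step is that raising a bid cannot increase the bidder's partial derivative by more than a factor $e^\varepsilon$.

**Theorem 3.** *For every $\varepsilon'>0$ there are $\gamma_0,\delta_0>0$ and a non-adaptive mechanism with the following properties on all $\delta_0$-obfuscated coverage instances. It is truthful, and in every run it is individually rational and budget feasible. Its expected utility is at least $(\alpha-\varepsilon')\mathrm{OPT}(c)$ whenever $\gamma\le\gamma_0$.*

The price curve is the inverse of $u\mapsto E_1(z/(1-u))$. In effect, a user is offered the price of rank $t\ge z$ with density $e^{-t}/t$. The heart of the proof is an inequality for a single target, which shows that no configuration of costs is worse than (1).

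**Theorem 4.** *For every $\varepsilon'>0$ there are $\gamma_0>0$ and a non-adaptive mechanism with the following properties for all monotone submodular utilities and all independent profiles. It is truthful, and in every run it is individually rational and budget feasible. Its expected utility is at least $(\beta-\varepsilon')\mathrm{OPT}(c)$ whenever $\gamma\le\gamma_0$.*

Here the potential penalizes $F(sq)$, for each $s\in[0,1]$, for falling behind $(1-e^{-\nu s})\mathrm{OPT}$. The bound on $D_x\Psi$ then becomes the integral of a derivative.

## 6 Conclusions and Future Work

No improvement of ConstTGreedy that stays truthful and non-adaptive can guarantee more than $\alpha\approx0.536$ of SeqOpt. For strongly obfuscated coverage in large markets, this is exactly what can be guaranteed.

We have not determined the optimal ratio for general submodular utilities, or for coverage with weak obfuscation. In both cases it lies in $[\beta,\alpha]$. Our mechanisms compute OPT, and the thresholds $\gamma_0$ that our proofs give are very small. Efficient or universally truthful mechanisms with the same ratios remain to be found.

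## A Proof of Theorem 1

We use instance (1) and allow costs in $I=[k^{-2},2/k]$. Expectations include the random costs.

**Lemma 1.** *For fixed $k$, $\liminf_{L\to\infty}\mathbb E\,\mathrm{OPT}(c)/L\ge1-e^{-k}$.*

**Proof.** In each group, recruit users in increasing order of rank until one is at the valuable location. A user of rank $t$ is recruited with probability
$$(1-t/k^2)^{k^2-1}\le e^{1/k}e^{-t}.$$
The expected cost of a group is therefore at most
$$e^{1/k}\int_0^\infty\Big(\frac1k+\Big(1-\frac zt\Big)^+\Big)e^{-t}\,dt=e^{1/k}\Big(\frac1k+e^{-z}-zE_1(z)\Big)=\frac BL-\frac1k .$$
The groups are independent and identically distributed, so the total cost exceeds $B$ with probability $o(1)$ as $L\to\infty$. Stop the policy just before it would exceed $B$. This loses $o(L)$ in expected utility. The unstopped policy covers each location with probability $1-(1-1/k)^{k^2}\ge1-e^{-k}$. ∎

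**Lemma 2.** *Every mechanism as in Theorem 1 has expected utility at most $L\big(1-(1-1/k)^{k(B/L+z)}\big)$.*

**Proof.** Fix $w$. Let $a(c)$ and $P(c)$ be her recruitment probability and expected payment at cost $c$, averaged over everything else. Myerson's characterization and individual rationality at $2/k$ give
$$P(c)\ge c\,a(c)+\int_c^{2/k}a(t)\,dt=\int_0^{a(c)}\theta(s)\,ds,\qquad \theta(s)=\sup\{t\in I:a(t)\ge s\}.$$
Put $v(s)=\Pr[a(c_w)\ge s]$. Then $\mathbb EP(c_w)\ge\int_0^1\theta(s)v(s)\,ds$, where the integrand is 0 when $v(s)=0$.

We claim that $\theta(s)v(s)\ge(v(s)-z/k)/k$. This is trivial if $v(s)\le z/k$. Otherwise, note that $\Pr[c_w\le\theta(s)]\ge v(s)$ and that cost is strictly increasing in rank above $z$. So $\theta(s)$ is at least the cost of rank $kv(s)$, which is at least $(1-z/(kv(s)))/k$. The claim follows.

Integrating over $s$ gives $\mathbb EP(c_w)\ge(\Pr[w\in S]-z/k)/k$. Summing over the $Lk^2$ users gives
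$$B\ge\mathbb E|S|/k-zL .$$
Since $S$ is chosen before any profile is seen, a location with $n$ recruited users is covered with probability $1-(1-1/k)^n$. This is concave and increasing in $n$, so Jensen's inequality finishes the proof. ∎

**Proof of Theorem 1.** As $k\to\infty$ we have $B/L+z\to\kappa$, so the bound of Lemma 2 is $(\alpha+o(1))L$. Choose $k\ge1/\delta$ large, and then $L$ large. By Lemma 1, the mechanism's expected utility is below $(\alpha+\varepsilon)\mathbb E\,\mathrm{OPT}(c)$. The same inequality therefore holds at some cost vector.

Finally, $\kappa-z>1/2$ gives $B\ge2L/k$. Every cost vector thus allows one recruit per group. Hence $\mathrm{OPT}(c)\ge L/k$ and $\gamma\le k/L\le\gamma_0$ for large $L$. ∎

## B Proof of Theorem 2

**Lemma 3.** *For a fixed potential, $q_w(b)$ is nonincreasing in $b_w$, and $P_w\le e^\varepsilon\,\partial_w\Psi(q)\,H(q_w)$ at $q=q(b)$.*

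**Proof.** Let $b'>b_w$ and $q'=q(b',b_{-w})$. Adding the two optimality inequalities gives $(b'-b_w)(\psi(q_w)-\psi(q'_w))\ge0$. So $q'_w\le q_w$.

Suppose $q'_w>0$. If $q'_w=q_w$, then $q$ is optimal for both bids, and (3) forces $b'=b_w$. Hence $q'_w<q_w$.

Now compare $q$ with $(q_w,q'_{-w})$ under the first bid, and compare $q'$ with $(q'_w,q_{-w})$ under the second. When the two inequalities are added, the cost terms cancel and leave
$$\int_{q'_w}^{q_w}\partial_w\Psi(t,q'_{-w})\,dt\le\int_{q'_w}^{q_w}\partial_w\Psi(t,q_{-w})\,dt .$$
By the definition of a potential, the left integrand is at least $e^{\varepsilon(q'_w-t)}\partial_w\Psi(q')$. The right integrand is at most $e^{\varepsilon(q_w-t)}\partial_w\Psi(q)$. Therefore $\partial_w\Psi(q')\le e^\varepsilon\partial_w\Psi(q)$, and (3) gives
$$b'\le e^\varepsilon\partial_w\Psi(q)\,h(q'_w).$$

For $0<s\le q_w$, it follows that every bid that wins with probability at least $s$ is at most $e^\varepsilon\partial_w\Psi(q)h(s)$. For bids up to $b_w$ this is immediate from (3). The lemma follows from
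$$P_w=\int_0^{q_w}\sup\{t:q_w(t,b_{-w})\ge s\}\,ds .\qquad∎$$

**Lemma 4.** *Given $q$ and numbers $Q_w>0$ on its support, there is a random set $S$ with marginals $q$ such that $\mathbb EG(S)\ge F(q)$ and, always, $\sum_{w\in S}Q_w\le\sum_wQ_wq_w+\max_wQ_w$.*

**Proof.** While two coordinates $v,w$ are fractional, consider the line through $q$ in direction $e_v/Q_v-e_w/Q_w$. Move to one of the two points where it leaves the cube, with probabilities that preserve the mean. This keeps $\sum_wQ_wq_w$ fixed. Since $F$ is multilinear and $\partial_v\partial_wF\le0$, it is convex along the line, so its mean does not fall. At most one fractional coordinate remains at the end. Round it with a biased coin. ∎

**Proof of Theorem 2.** Fix the random number. Whether $w$ is stable does not depend on her own bid. An unstable user gets nothing. A stable user faces a fixed potential, a monotone rule, and Myerson's expected payment. So the mechanism is truthful. It is individually rational because $Q_w:=P_w/q_w\ge b_w$.

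By (3),
$$0\le\sum_w\partial_w\Psi(q)H(q_w)\le b\cdot x+D_x\Psi(q).$$
Lemma 3 bounds $\sum_wP_w$ by $e^\varepsilon$ times the middle sum. It also gives $Q_w\le e^\varepsilon\partial_w\Psi(q)$, because $h\le1$. Lemma 4 now gives the remaining claims. ∎

## C Proof of Theorem 3

For $u\in[0,1)$ define the following, with $A$ and $\rho$ extended by 0 at $u=1$:
$$\mu(u)=\frac z{1-u},\qquad A(u)=E_1(\mu(u)),\qquad \rho(u)=\int_u^1e^{-\mu(v)}\,dv .$$
Differentiation gives
$$A'=-\frac{e^{-\mu}}{1-u},\qquad \big((1-u)e^{-\mu}\big)'=-(1+\mu)e^{-\mu},\qquad \rho=(1-u)e^{-\mu}-zA.\tag{4}$$
Since $A(0)=1$ and $A'(0)=-\kappa$, the inverse $h=A^{-1}$ is a price curve. Substituting $s=A(v)$ shows that
$$t-H(t)=\int_0^t(1-h(s))\,ds=\rho(h(t)).\tag{5}$$
Because $1-h$ is increasing, $\rho(h(t))\le\rho_0t$, where $\rho_0=\rho(0)=\kappa-z=0.50267\ldots$

Let $m_j(q)=\sum_wp_{wj}q_w$. Define $g$ by $g(0)=0$ and $g'(m)=\min\{2/3,e^{-m}\}$, and put
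$$\Phi(q)=\sum_jd_j\,g(m_j),\qquad C(q)=\sum_jd_j(1-e^{-m_j}).$$
Both functions are concave, and their partial derivatives lie in $[0,f_{\max}]$. Also $\frac23C\le\Phi\le C\le F$.

**Lemma 5.** *In a $\delta$-obfuscated coverage instance with $\delta<1$, every $q\in[0,1]^{\mathcal W}$ and every adaptive policy $\pi$ satisfy*
$$D_x\Phi(q)\le C(q)-\alpha(1-\delta)\,\mathrm{val}(\pi).$$

**Proof.** Fix a target and drop its index. Put $K=g'(m)$ and $u_w=h(q_w)$. Let $o$ be $1-\delta$ times the probability that $\pi$ covers the target. It suffices to prove
$$K\sum_wp_w\big(H(q_w)-x_wu_w\big)\le1-e^{-m}-\alpha o,\tag{6}$$
and then to sum over targets with weights $d_j$.

Define
$$M(u)=\sum_{w:\,u_w\le u}p_w,\qquad \Pi=\sum_wp_w\rho(u_w)=\int_0^1Me^{-\mu}\,du .$$
By (5), $\sum_wp_wH(q_w)=m-\Pi$ and $\Pi\le\rho_0m$.

The probability that some user with $u_w\le u$ covers the target, whether recruited or not, is at most
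$$1-e^{-M(u)/(1-\delta)}\le\frac{1-e^{-M(u)}}{1-\delta}.$$
Any other user $w$ is both recruited and covers the target with probability $x_wp_w$. Hence
$$\sum_{w:\,u_w>u}p_wx_w\ge o-1+e^{-M(u)} .$$
Integrate this over $u\in[0,a]$, where $a=\min\{1,\alpha/K\}$. Since $Ka\le\alpha$ and $o\le1$,
$$K\sum_wp_wx_wu_w\ge-\alpha(1-o)+K\int_0^ae^{-M}\,du .$$
So (6) will follow once we show that
$$X:=1-\alpha-e^{-m}-Km+K\Pi+K\int_0^ae^{-M}\,du\ \ge\ 0 .$$

**Case 1: $K=e^{-m}\le2/3$.** Convexity gives $e^{-M}+Me^{-\mu}\ge(1+\mu)e^{-\mu}$. By (4),
$$\Pi+\int_0^ae^{-M}\,du\ge\kappa-(1-a)e^{-\mu(a)},$$
where the last term is 0 if $a=1$. Put $K_*=e^{-\kappa}=1-\alpha$. Then
$$X\ge K\ln(K/K_*)-K+K_*-K(1-a)e^{-\mu(a)} .$$
If $K\le\alpha$, then $a=1$. The right side is nonnegative because $t\ln t\ge t-1$.

If $\alpha<K\le2/3$, then $K(1-a)=K-\alpha$ and $e^{-\mu(a)}\le e^{-z/(1-3\alpha/2)}<0.26$. The convex function
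$$K\ln(K/K_*)-K+K_*-0.26(K-\alpha)$$
is smallest at $K=K_*e^{0.26}$. Its value there is $0.26\alpha-K_*(e^{0.26}-1)>0.1393-0.1379>0$.

**Case 2: $K=2/3<e^{-m}$.** Here $a=\alpha/K$. We first show that
$$(\alpha-Ku)^+\le\rho(u)+A(u)/10\qquad\text{for }0\le u\le1.\tag{7}$$
Let $\Xi(u)=\rho(u)+A(u)/10+2u/3-\alpha$. With $t=1/(1-u)$, its derivative is
$$\Xi'(u)=2/3-e^{-zt}(1+t/10).$$
This increases in $t$ because $z>1/10$, so $\Xi$ is convex. At $u=4/7$ we have, to five places, $e^{-\mu}=0.53917$, $A=0.43855$ and $\rho=0.11497$. Thus $\Xi(4/7)>0.0039$ and $|\Xi'(4/7)|<0.0017$. The tangent at $4/7$ is positive on all of $[0,1]$, which proves (7).

Since $A(u_w)=q_w$, inequality (7) gives
$$K\int_0^aM\,du=\sum_wp_w(\alpha-Ku_w)^+\le\Pi+m/10 .$$
Together with $e^{-M}\ge e^{-m}(1+m-M)$, this yields
$$X\ge(1-\alpha)(1-e^{-m})+(\alpha-0.1)\,me^{-m}-Km-(e^{-m}-K)\Pi .$$
Put $r=e^{-m/2}\in[\sqrt K,1]$. Using $1-e^{-m}\ge mr$ and $\Pi\le\rho_0m$, we get
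$$X\ge m\Big[(1-\alpha)r+(\alpha-0.1-\rho_0)r^2-K(1-\rho_0)\Big].$$
The bracket increases in $r$ on $[0,1]$, since $1-\alpha>0.46$ and $|\alpha-0.1-\rho_0|<0.07$. At $r=\sqrt K$ it equals
$$(1-\alpha)(\sqrt K-K)-K/10>0.0695-0.0667>0.\qquad∎$$

**The potentials.** Let $\delta\le\delta_0=\varepsilon/2$. Let $\xi\le\varepsilon^2/2$ be a positive constant, fixed later, and put $\Lambda=f_{\max}/\xi$. For $\lambda\in[B/2,B/\varepsilon]$ we use $\Psi_\lambda=\lambda\Gamma$, where
$$\Gamma=\ln(\Lambda+\Phi)+\varepsilon\ln(\Lambda+C).$$
The derivative $\partial_w\Gamma$ is a sum of nonnegative terms. As $q_w$ grows, each term decays at relative rate at most $\delta+\xi\le\varepsilon$. So $\Psi_\lambda$ is a potential. Also $\partial_w\Psi_\lambda\le2\xi\lambda\le\varepsilon B$.

Let $q^\lambda(b)$ be the maximizer in (2). Define
$$Z_\lambda(b)=\ln\frac{\Lambda+C(q^\lambda(b))}{\mathrm{OPT}(b)},\qquad \tau_0=\ln\frac{\alpha(1-\varepsilon)(1-2\varepsilon)}{1+2\varepsilon},$$
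with $Z_\lambda=\infty$ if $\mathrm{OPT}(b)=0$.

**Lemma 6.** *If $\lambda=B/2$ or $Z_\lambda(b)\le\tau_0$, then OneRound with potential $\Psi_\lambda$ pays at most $B$. Moreover, $Z_{B/\varepsilon}(b)>\tau_0$.*

**Proof.** Since $H(t)\le t$, concavity gives $D_xC\le q\cdot\nabla C\le C$, and likewise $D_x\Phi\le\Phi$. So $D_x\Gamma\le1+\varepsilon$. For $\lambda=B/2$, Theorem 2 with $x=0$ bounds the payments by $e^\varepsilon\big((1+\varepsilon)/2+\varepsilon\big)B\le B$.

Now let $Z_\lambda(b)\le\tau_0$. Let $\pi$ run the optimal policy for costs $b$ with probability $1-2\varepsilon$, and recruit nobody otherwise. Then
$$b\cdot x\le(1-2\varepsilon)B,\qquad \alpha(1-\delta)\,\mathrm{val}(\pi)\ge(1+2\varepsilon)(\Lambda+C).$$
Lemma 5 gives $D_x\Phi\le-2\varepsilon(\Lambda+C)$, so $D_x\Gamma\le-2\varepsilon+\varepsilon=-\varepsilon$. By Theorem 2, the payments are at most $e^\varepsilon(1-\varepsilon)B\le B$. The same theorem gives $0\le(1-2\varepsilon)B-\varepsilon\lambda$, so $\lambda<B/\varepsilon$. ∎

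**Lemma 7.**

*(a) There is $\zeta>0$, depending only on $\varepsilon$, such that $|Z_\lambda(b)-Z_{\lambda'}(b)|\le\varepsilon$ whenever $\lambda\le\lambda'\le(1+\zeta)\lambda$ and $\mathrm{OPT}(b)>0$.*

*(b) Given $\eta>0$, the following holds for all $\xi$ small enough in terms of $\varepsilon$ and $\eta$. If $f_{\max}/\mathrm{OPT}(b)\le\xi$, then changing one bid changes each $Z_\lambda(b)$ by at most $\eta$.*

**Proof.** Write $J(q)=\Gamma(q)-\lambda^{-1}\sum_wb_w\psi(q_w)$, and let $q$ be its maximizer. For any $q'\in[0,1)^{\mathcal W}$, put
$$\Delta=\ln(\Lambda+C(q'))-\ln(\Lambda+C(q)).$$
Every term of $J$ is concave. At the midpoint of $q$ and $q'$, the value of $\Lambda+C$ is at least $\cosh(\Delta/2)$ times the geometric mean of its two end values. Since $J$ at the midpoint is at most $J(q)$, we get
$$J(q)-J(q')\ge2\varepsilon\ln\cosh(\Delta/2).\tag{8}$$

(a) Take $q'=q^{\lambda'}(b)$. Its optimality for $\lambda'$ gives
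$$J(q)-J(q')\le(\lambda'/\lambda-1)\big(\Gamma(q')-\Gamma(q)\big)\le\zeta(2|\Delta|+1),$$
where the last step uses $\frac23C\le\Phi\le C$. The ratio $\ln\cosh(t/2)/(2t+1)$ is bounded away from 0 for $t\ge\varepsilon$. So for small $\zeta$, (8) forces $|\Delta|\le\varepsilon$.

(b) Let $w$ change her bid, and let $\tilde J$ and $\tilde q$ be the new objective and maximizer. Obtain $q^\circ$ and $q'$ from $q$ and $\tilde q$, respectively, by setting coordinate $w$ to 0. This operation lowers $\Gamma$ by at most $2\xi$ and lowers $\ln(\Lambda+C)$ by at most $\xi$. The objectives $J$ and $\tilde J$ agree when coordinate $w$ is 0. Hence
$$J(q')=\tilde J(q')\ge\tilde J(\tilde q)-2\xi\ge\tilde J(q^\circ)-2\xi=J(q^\circ)-2\xi\ge J(q)-4\xi .$$
By (8), $\ln\cosh(\Delta/2)\le2\xi/\varepsilon$. Also $\ln\mathrm{OPT}$ changes by at most $2\xi$. So $Z_\lambda$ changes by at most $|\Delta|+3\xi$, which tends to 0 with $\xi$. ∎

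**Proof of Theorem 3.** Take a grid $B/2=\lambda_0<\dots<\lambda_n=B/\varepsilon$ whose consecutive ratios are at most $1+\zeta$. The number $n$ depends only on $\varepsilon$. Choose $\xi$ by Lemma 7(b) with $\eta=\varepsilon^2/(n+1)$, and put $\gamma_0=\varepsilon\xi$.

The selection rule draws $\tau$ uniformly from $[\tau_0-\varepsilon,\tau_0]$. It finds the first index $i$ with $Z_{\lambda_i}(b)>\tau$, which exists by Lemma 6. It then selects $\Psi_\lambda$ with $\lambda=\lambda_{\max\{i-1,0\}}$. By Theorem 2 and Lemma 6, the mechanism is truthful, individually rational and budget feasible at all bids.

Let $b=c$ and $\gamma\le\gamma_0$. Lemma 7(a) gives $Z_\lambda\ge\tau_0-2\varepsilon$. Since $\Lambda\le\varepsilon\,\mathrm{OPT}$,
$$F(q^\lambda)\ge C(q^\lambda)\ge(e^{\tau_0-2\varepsilon}-\varepsilon)\,\mathrm{OPT}.$$
By Lemma 7(b), all users are stable unless $\tau$ is within $\eta$ of one of the $n+1$ numbers $Z_{\lambda_i}(c)$. That event has probability at most $2\varepsilon$. The expected utility is therefore at least $(\alpha-O(\varepsilon))\mathrm{OPT}$. Take $\varepsilon$ small in terms of $\varepsilon'$. ∎

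## D Proof of Theorem 4

We use the price curve $h(t)=1-e^{t-1}$. It satisfies $h\le\nu$ and $H(t)=t-(\nu-h(t))$. So for $x_w\in[0,1]$,
$$H(q_w)-x_wh(q_w)\le q_w-\nu x_w.\tag{9}$$

**Lemma 8.** *Every adaptive policy $\pi$ and every $q$ satisfy $\mathrm{val}(\pi)\le F(q)+x\cdot\nabla F(q)$.*

**Proof.** Independently of the policy's run, draw a set of users with independent marginals $q$, and draw fresh profiles for them. Let $R$ be the union of these profiles, and let $R_{-w}$ be the union without $w$'s. If the policy recruits $S$, submodularity and monotonicity give
$$f\Big(\bigcup_{w\in S}Y_w\Big)\le f(R)+\sum_{w\in S}\big(f(R_{-w}\cup Y_w)-f(R_{-w})\big).$$
The event $w\in S$ is independent of the pair $(Y_w,R_{-w})$. The $w$-th difference has mean $\partial_wF(q)$. Take expectations. ∎

**The potentials.** Put $k=\varepsilon^{-2}$ and $T_0=2ke^kf_{\max}$. For a target $T\ge T_0$, define
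$$r(s)=e^{\nu s}\Big(1-\frac{F(sq)}T\Big),\qquad \Psi_T(q)=-\varepsilon B\int_0^1\frac{e^{k(r(s)-1)}-1}{s}\,ds .$$
The integrand is smooth because $r(0)=1$. Differentiating gives
$$\partial_w\Psi_T(q)=\int_0^1\omega(s)\,(\partial_wF)(sq)\,ds,\qquad \omega(s)=\frac{\varepsilon Bk}{T}\,e^{\nu s}e^{k(r(s)-1)} .$$
The factor $\partial_wF$ lies in $[0,f_{\max}]$ and does not depend on $q_w$. Also $r(s)\le e^{\nu s}<2$. Hence $|\partial_w\ln\omega(s)|\le2kf_{\max}/T\le\varepsilon$. So $\Psi_T$ is a potential, and $\partial_w\Psi_T\le\varepsilon B$.

**Lemma 9.** *If $\mathrm{val}(\pi)\ge T$, then $D_x\Psi_T(q)\le\varepsilon B\big(1-e^{k(r(1)-1)}\big)$.*

**Proof.** Put $\varphi(s)=F(sq)$. By (9), and by Lemma 8 applied at $sq$,
$$D_x\Psi_T(q)\le\int_0^1\omega(s)\big(\varphi'(s)-\nu(T-\varphi(s))\big)\,ds .$$
The second factor in the integrand equals $-Te^{-\nu s}r'(s)$. So the right side equals $-\varepsilon B\int_0^1kr'(s)e^{k(r(s)-1)}\,ds$, which is the stated bound. ∎

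**Proof of Theorem 4.** The selection rule draws $U$ uniformly from $[0,1]$. Let $T$ be the largest number of the form $e^{\varepsilon(n+U)}$, with $n\in\mathbb Z$, that is at most $(1-4\varepsilon)\mathrm{OPT}(b)$. The rule selects $\Psi_T$. If $\mathrm{OPT}(b)=0$ or $T<T_0$, it instead selects the zero potential, which recruits nobody.

Suppose $T\ge T_0$. Let $\pi$ run the optimal policy for costs $b$ with probability $1-4\varepsilon$. Then $\mathrm{val}(\pi)\ge T$ and $b\cdot x\le(1-4\varepsilon)B$. By Theorem 2 and Lemma 9, the payments are at most $e^\varepsilon(1-2\varepsilon)B\le B$.

The same two results give
$$0\le(1-3\varepsilon)B-\varepsilon Be^{k(r(1)-1)} .$$
Thus $r(1)\le1+\varepsilon^2\ln(1/\varepsilon)\le1+\varepsilon$, and
$$F(q)\ge\big(1-(1+\varepsilon)e^{-\nu}\big)T\ge(\beta-\varepsilon)T .$$

Finally, let $b=c$. We have $T\ge e^{-\varepsilon}(1-4\varepsilon)\mathrm{OPT}$. Choose $\gamma_0\le\varepsilon^2$ small enough that $\gamma\le\gamma_0$ implies $T\ge T_0$. All single-bid changes keep $\ln\mathrm{OPT}$ within one interval of length at most $3\gamma$. So all users are stable with probability at least $1-3\gamma/\varepsilon\ge1-3\varepsilon$. The expected utility is therefore at least $(\beta-O(\varepsilon))\mathrm{OPT}$. Take $\varepsilon$ small in terms of $\varepsilon'$. ∎
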